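\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\Fr}{\mathrm{F}}

\title{Permanents and the Effective Number of States:\\
The Minimax Rate of Feature-Parameterized\\ Inverse Optimal Transport on Arbitrary Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how well an entropic optimal transport model can be
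learned from $n$ matched pairs when its marginals are unknown and its cost is an unknown
combination of $F$ features. Let $r$ be the density of the plan $\pi$ with respect to the
product of its marginals. The minimax squared Hellinger risk for $r$ is
\[
\frac{F+\Lambda_n}{n},\qquad \Lambda_n=\int\min\{r,n\}\,d\pi .
\]
The state spaces are arbitrary, the features may be unbounded, and the constants are
universal. No lower bound on the plan, compact parameter domain, smoothness or spectral gap
is assumed, and the regularization level $\varepsilon$ enters only through $\Lambda_n$.
\textbf{The main tool is a permanent bound} that holds uniformly over a linear family of
Sinkhorn matrices.

T1 (in-sample recovery): the fitted Sinkhorn matrix attains this rate, although it has more
free parameters than observations.
T2 (transfer): accuracy on the sample implies accuracy on new points, for all potentials at
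once.
T3 (upper bound): a penalized Sinkhorn estimator satisfies an oracle inequality that also
covers sparse costs and misspecified data. The usual convex estimator, on costs bounded by
$R\varepsilon$, loses only a factor $\log(2R)$ in the term $F$.
T4 (lower bound): neither term can be reduced.
C5 (consequences): for bilinear costs and arbitrary marginals on a ball of $\R^d$ the risk is
$\widetilde O(\varepsilon^{-d/2}/n)$, the square of the minimax risk of the forward problem
with unpaired samples.

\textbf{Dependency structure.} T1 follows from the permanent bound. T3 combines T1 with two
applications of T2, and C5 specializes T3. T4 is independent of the rest.
\end{abstract}

\section{Introduction}

\textbf{The problem.} Inverse optimal transport (IOT) learns a cost from observed matches in
order to predict where new sources will go. Dong, Li, Gong, Li and Liu~\cite{dong} study it
on finitely many states with the cost $-\theta^\top\varphi$. Their constants are governed by
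the smallest plan entry $\pi_{\min}$. That entry can be exponentially small in
$1/\varepsilon$; in their experiments it falls to about $10^{-31}$. They leave open minimax
lower bounds, continuous state spaces, and the removal of compactness. Behind these lies one
question: which property of a transport plan determines the number of observations needed
to learn it?

\textbf{Core contribution: a rate without regularity assumptions.} Let $\pi$ have marginals
$a,b$ and density $r=d\pi/d(a\otimes b)$, so that its conditional transition operator is
$Q(x,dy)=r(x,y)\,b(dy)$. We construct an estimator such that, for every entropic plan with a
cost in the span of the features,
\begin{equation}\label{eq:main}
\boxed{\;\E\int\bigl(\sqrt{\widehat r}-\sqrt r\bigr)^2\,d(a\otimes b)
\;\le\;C\log^{10}n\;\frac{F+\Lambda_n(r)}{n},\qquad
\Lambda_n(r)=\int\min\{r,n\}\,d\pi .\;}
\end{equation}
Here $C$ is universal, and the estimator is not told $\varepsilon$, $\Lambda_n$ or the
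marginals. A matching lower bound holds up to the logarithm. We call $\Lambda_n$ the
\textbf{effective number of states}. It is at most $K$ on $K$ states and at most
$1+\chi^2(\pi\|a\otimes b)$ in general. The difficulty of learning the transition operator
thus comes from the large values of $r$. Small values, which control the conditioning of the
problem, play no role.

\textbf{Overview of the method.} Fitting the model to $N$ pairs involves $F+2N$ parameters,
and the Hessian of the fit can be arbitrarily close to singular. We do not linearize. Given
the unordered sources and targets, the pairing is a random permutation whose law does not
involve the potentials, and likelihood comparisons become comparisons of permanents. An
entropy inequality evaluates these permanents up to an error governed by a squared Frobenius
norm, which is the empirical version of $\Lambda_n$. The same norm limits the number of
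distinct Sinkhorn matrices that an $F$-parameter family can contain, however large the costs
are. A separate compression argument carries the fit to new points.

\textbf{Difference from existing work.} The finite-sample IOT bounds of Andrade, Peyr\'e and
Poon~\cite{app} assume bounded features and have constants exponential in the size of the
cost divided by $\varepsilon$. On a fixed finite space the model is an exponential family of
dimension at most $F+2K$, so the rate $\widetilde O((F+K)/n)$ follows from general theory
for VC classes~\cite{bbs}. That argument gives nothing when the states outnumber the
observations. The content of~\eqref{eq:main} is that the two infinite-dimensional potentials
cost only $\Lambda_n$ parameters.

\textbf{Comparison with classical IOT work.} The unpenalized estimator below is the
likelihood estimator of Galichon and Salani\'e~\cite{gs} and Dupuy and Galichon~\cite{dg};
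see~\cite{sw} for a Bayesian formulation. Removing the potentials by conditioning on the
unordered samples is a classical device, used for this model by Sei and Yano~\cite{sy}. The
relation between permanents and Sinkhorn scaling is also well established
\cite{blsy,mcc,ar,hlp}. Our permanent inequality is a short consequence of the entropy
method of~\cite{rad,ar}, and its statistical use follows the penalized-likelihood argument
of Barron and Cover~\cite{bc}. The new ingredients are the count in Lemma~\ref{lem:count},
the resulting uniform bound, and the transfer theorem T2.

\textbf{Recent progress.} The works \cite{app2,ppt} derive parameter recovery from curvature
of the inverse loss, for unbalanced and for smooth unregularized transport respectively. In
the forward problem the cost is known and the samples are unpaired. There, Rigollet and
Stromme~\cite{rs} estimate $r$ at rate $1/n$ with a constant exponential in $1/\varepsilon$.
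Stromme~\cite{str} uses the $L^2$ norm of $r$ to obtain slower rates with polynomial
constants, and~\cite{gns} obtains fast rates for regular marginals. Leung, Okada and
Wong~\cite{low} find the forward minimax rate in the loss used here.
Section~\ref{sec:c5} compares it with ours.

\textbf{Strength of the claims.} All statements are non-asymptotic, and the power of the
logarithm is not optimized. The estimator in~\eqref{eq:main} has a nonconvex penalty. For
the convex estimator we need an a priori bound on the cost, on which the risk depends
logarithmically. The lower bound concerns $r$, worst-case features and unknown marginals. We
also bound the error in $\theta$, but do not claim that bound is optimal.

\textbf{Open problems.} (i) Is the risk $O((F+\Lambda_n)/n)$ without logarithms? (ii) Does
the convex estimator satisfy~\eqref{eq:main} with no constraint on $\theta$? (iii) How much
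of $\Lambda_n$ is needed when the marginals are known?

\textbf{Notation.} $C,c>0$ denote universal constants that may change from line to line.
For nonnegative vectors or matrices, $D(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$ and
$p^\circ=p/\sum_ip_i$. The matrix norms $\|\cdot\|_1$, $\|\cdot\|_\infty$, $\|\cdot\|_\Fr$
are entrywise, and $\per A=\sum_\sigma\prod_iA_{i\sigma(i)}$.

\section{Preliminaries}\label{sec:prelim}

\textbf{Entropic optimal transport.} Let $\mathcal X,\mathcal Y$ be measurable spaces and
let $\varphi:\mathcal X\times\mathcal Y\to\R^F$ be measurable. A \emph{Gibbs density} for
probability measures $a,b$, with parameter $\theta$, is a function
\[
r(x,y)=\exp\bigl(\theta^\top\varphi(x,y)+u(x)+v(y)\bigr),\qquad
\int r\,db=1\ \ a\text{-a.e.},\qquad \int r\,da=1\ \ b\text{-a.e.},
\]
where $u,v$ are real and measurable. We write $\pi_r=r\cdot(a\otimes b)$. This is the form
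of the entropic plan for the cost $-\varepsilon\theta^\top\varphi$ at level $\varepsilon$,
so $1/\varepsilon$ is absorbed into $\theta$. We have
$\Lambda_n(r)=\int r\min\{r,n\}\,d(a\otimes b)$. For $n\ge2$ this lies in $[1,n]$, because
$r\min\{r,n\}\ge2r-1$.

For $1\le s\le F$ let $\Theta_s$ be the set of vectors with at most $s$ nonzero entries, and
put $F_s=s\log(eF/s)\ge s$. The choice $s=F$ gives $\Theta_s=\R^F$ and $F_s=F$.

\textbf{Observation model.} We observe $n\ge12$ independent pairs $(X_i,Y_i)$ from a law
$\pi$ with unknown marginals $a,b$ and density $r_\pi$ with respect to $a\otimes b$. The
density need not be Gibbs. The loss is
$h^2(r,r')=\int(\sqrt r-\sqrt{r'})^2d(a\otimes b)$, the squared Hellinger distance between
rows of the transition operators, averaged over the source. Put $m=2\lfloor n/6\rfloor$ and
$N=2m$, and split $\{1,\dots,3m\}$ into consecutive blocks $I_1,I_2,I_3$ of size $m$.

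\textbf{The IOT estimator.} For $i,j\le N$ write $\varphi_{ij}=\varphi(X_i,Y_j)$. By
Sinkhorn's theorem there is a unique doubly stochastic matrix $P^\theta$ of the form
$A_{ij}=\exp(\theta^\top\varphi_{ij}+u_i+v_j)$. The function
$\sum_i\log A_{ii}-\sum_{ij}A_{ij}$ is concave in $(\theta,u,v)$, and its gradient in
$(u,v)$ vanishes at $P^\theta$. Hence every $A$ of this form satisfies
\begin{equation}\label{eq:profile}
\sum_i\log A_{ii}-\|A\|_1\le\sum_i\log P^\theta_{ii}-N ,
\end{equation}
and the right side is concave in $\theta$. Let $\widehat\theta$ be any measurable choice
that maximizes
\[
\sum_{i\le N}\log P^\theta_{ii}-J(\theta)\qquad\text{over }\theta\in\Theta
\]
to within $1$. There are three versions.
\begin{itemize}
\item[(P)] \emph{Penalized:} $\Theta=\Theta_s$ and
$J(\theta)=\kappa\log^2\!N\,\|P^\theta\|_\Fr^2$, where $\kappa$ is the universal constant
fixed in Section~\ref{sec:corebound}.
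\item[(B)] \emph{Bounded:} $J=0$, and $\Theta\subseteq\Theta_s$ is a fixed set on which
$\sup_{x,y}|\theta^\top\varphi(x,y)|\le R$, with $R\ge1$. For convex $\Theta$ this is a
convex program.
\item[(S)] \emph{Singleton:} $J=0$ and $\Theta$ is one point. This version is used in a
proof.
\end{itemize}
Let $\widehat u_i$ be the row potentials of $\widehat P=P^{\widehat\theta}$. We extend the
fit to new points by one column normalization and one row normalization:
\begin{equation}\label{eq:rhat}
\widehat k(x,y)=\frac{e^{\widehat\theta^\top\varphi(x,y)}}
{\sum_{i\in I_1}e^{\widehat\theta^\top\varphi(X_i,y)+\widehat u_i}},\qquad
\widehat r(x,y)=\frac{m\,\widehat k(x,y)}
{\widehat k(x,y)+\sum_{j=2m+1}^{3m-1}\widehat k(x,Y_j)} .
\end{equation}

\textbf{Elementary facts.} We use the following without further comment. First,
$D(p,q)\le2D(p,p')+2D(p',q)$ and $D(p,q)\le\|p-q\|_1$. Second, $\sqrt{q^\circ}$ is the unit
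vector nearest to $\sqrt q$, so
\begin{equation}\label{eq:norm}
D(q,q^\circ)=(\|q\|_1^{1/2}-1)^2,\qquad D(q^\circ,p^\circ)\le4D(q,p^\circ).
\end{equation}
Finally, for matrices with entries in $[0,1]$ and for real $z$,
\begin{equation}\label{eq:elem}
\|A\|_\Fr^2\le2\|B\|_\Fr^2+8D(A,B),\qquad \min\{1,z^2\}\le7(e^{z/2}-1)^2 .
\end{equation}

\begin{lemma}[Empirical marginals]\label{lem:marg}
Let $r$ be a Gibbs density, $\Lambda=\Lambda_n(r)$, and let $X_i\sim a$, $Y_j\sim b$ all be
independent. For $k\le n$,
\[
\E\Bigl[\Bigl(\frac1k\sum_{i\le k}r(X_i,Y_1)\Bigr)^{1/2}-1\Bigr]^2\le\frac{4\Lambda}{k}.
\]
If $T_{ij}=r(X_i,Y_j)/m$ for $i,j\le m$, and $A$ is any positive random $m\times m$ matrix,
then
\begin{equation}\label{eq:block}
\E\sum_jD(T_{\cdot j},T_{\cdot j}^\circ)\le4\Lambda,\qquad
\E\sum_jD(A_{\cdot j}^\circ,T_{\cdot j}^\circ)\le8\,\E D(A,T)+32\Lambda .
\end{equation}
The same statements hold with rows and columns exchanged.
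\end{lemma}

\begin{proof}
Condition on $Y_1=y$. Split the average as $S'+S''$, where $S''$ collects the terms with
$r>k$. Its mean is $\beta=\int r1_{\{r>k\}}\,da\le1$, and $\E S'=1-\beta$. The square is at
most $2(S'-1)^2+2S''$, whose mean is at most
\[
\frac2k\int r^21_{\{r\le k\}}\,da+2\beta^2+2\beta\le\frac4k\int r\min\{r,k\}\,da .
\]
Integrate over $y$. Then~\eqref{eq:block} follows from~\eqref{eq:norm}.
\end{proof}

\begin{lemma}[Sign patterns]\label{lem:sign}
On $\Theta_s\times\R^p$, any $H$ affine functions realize at most $e^{F_s}(2H+1)^{s+p}$ sign
vectors in $\{-,0,+\}^H$.
\end{lemma}

\begin{proof}
The set is a union of $\binom Fs\le e^{F_s}$ subspaces of dimension $s+p$. An arrangement of
$H$ hyperplanes in such a subspace has at most
$\sum_{i\le s+p}2^i\binom Hi\le(2H+1)^{s+p}$ faces.
\end{proof}

\section{Permanents and Families of Sinkhorn Matrices}\label{sec:core}

This section is deterministic. The array $(\varphi_{ij})_{i,j\le N}$ is arbitrary and
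$N\ge8$.

\subsection{A Frobenius bound for the permanent}

\begin{lemma}\label{lem:per}
Every positive $N\times N$ matrix satisfies
\[
\boxed{\;\log\per A\le1-2N+\|A\|_1+16\log N\,\|A\|_\Fr^2 .\;}
\]
\end{lemma}

\begin{proof}
Draw a permutation $\sigma$ with probability proportional to $\prod_iA_{i\sigma(i)}$, and
let $M_{ij}=\mathbb P(\sigma(i)=j)$. Then
$\log\per A=\mathrm{Ent}(\sigma)+\sum M_{ij}\log A_{ij}$, where $\mathrm{Ent}$ is Shannon
entropy.

As in~\cite{rad,ar}, give the rows independent uniform times $t_i\in[0,1]$ and reveal
$\sigma$ in decreasing order of time. Predict $\sigma(i)$ by the row $M_{i\cdot}$,
renormalized on the unused columns. The chain rule and Gibbs' inequality give
\[
\mathrm{Ent}(\sigma)\le\sum_i\E\log
\frac{\sum_{i':\,t_{i'}\le t_i}M_{i\sigma(i')}}{M_{i\sigma(i)}} .
\]
Given $\sigma$ and $t_i=t$, the numerator has mean $x+t(1-x)$ with $x=M_{i\sigma(i)}$. Also
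$\int_0^1\log(x+t(1-x))\,dt=\psi(x)-1$, where $\psi(x)=x\log(1/x)/(1-x)$ and $\psi(1)=1$.
By Jensen's inequality,
\[
\log\per A\le-N+\sum_{ij}M_{ij}\bigl[\log(A_{ij}/M_{ij})+\psi(M_{ij})\bigr].
\]
We have $\psi\le1$, and so
$\psi(x)=x\log(1/x)+x\psi(x)\le x\log(e/x)\le x\log N+1/N$.

Consider one summand and drop its indices. If $M\ge e^2A$, it is at most $-M$. Otherwise,
$\log z\le z-1$ and $e^\psi\le1+2\psi$ bound it by
\[
Ae^{\psi(M)}-M\le A-M+2e^2A^2\log N+2A/N\le A-M+16A^2\log N+N^{-2}.
\]
The last expression bounds the summand in both cases. Sum it and use $\sum M_{ij}=N$.
\end{proof}

\subsection{Stability of scaling}

The next estimate replaces the local sensitivity bounds of~\cite{dong}. It is global and
does not involve the smallest entry.

\begin{lemma}\label{lem:stab}
Let $G$ be a positive diagonal scaling of the matrix $(e^{\theta'^\top\varphi_{ij}})$. Then
every doubly stochastic $P$ satisfies $\|P-P^{\theta'}\|_\infty\le3\|P-G\|_1$.
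\end{lemma}

\begin{proof}
Write $G_{ij}=P^{\theta'}_{ij}e^{\alpha_i-\beta_j}$. For a threshold $z$, consider
\[
\sum_{ij}(G_{ij}-P^{\theta'}_{ij})\bigl(1_{\{\alpha_i>z\}}-1_{\{\beta_j>z\}}\bigr).
\]
Every term is nonnegative. The sum is unchanged if $P^{\theta'}$ is replaced by $P$, which
has the same marginals, so it is at most $2\|G-P\|_1$. If $\alpha_i\ne\beta_j$ and $z$ lies
strictly between them, the $(i,j)$ term is $|G_{ij}-P^{\theta'}_{ij}|$. Hence
$\|G-P^{\theta'}\|_\infty\le2\|G-P\|_1$.
\end{proof}

\subsection{Counting Sinkhorn matrices}

Call a set of parameters a \emph{cell} if $\|P^\theta-P^{\theta'}\|_\infty\le N^{-2}$ for any
two of its members.

\begin{lemma}\label{lem:count}
There is a universal $C_0$ such that, for each integer $1\le k\le N+1$, the set
$\{\theta\in\Theta_s:\|P^\theta\|_\Fr^2\le k\}$ is a union of at most
$\exp\bigl(C_0(F_s+k)\log^2N\bigr)$ cells.
\end{lemma}

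\begin{proof}
\textbf{Step 1: few anchors.} Fix $\theta$ in the set and write $P=P^\theta$. Join row $i$
to column $j$ when $P_{ij}\ge1/(2N)$. Every row and every column has mass at least $1/2$ on
its edges. Let $t=\lceil\log_2N\rceil$.

Fix a row. Let $\mathcal R_h$ be the set of rows within distance $2h$ of it, and
$\mathcal C_h$ the set of columns within distance $2h+1$. Each column in $\mathcal C_h$ has
mass at least $1/2$ on $\mathcal R_{h+1}$, so $|\mathcal C_h|\le2|\mathcal R_{h+1}|$. Some
$h<t$ satisfies $|\mathcal R_{h+1}|\le2|\mathcal R_h|$, since otherwise
$|\mathcal R_t|>N$. For this $h$, Cauchy--Schwarz gives
\[
\sum_{\mathcal R_h\times\mathcal C_h}P_{ij}^2\ge
\frac{(|\mathcal R_h|/2)^2}{|\mathcal R_h||\mathcal C_h|}\ge\frac1{16}.
\]
A maximal set of rows at pairwise distance greater than $4t$ therefore has at most $16k$
members. Call them anchors. Every row is within distance $4t$ of an anchor, and every
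column is within distance $4t+1$.

\textbf{Step 2: short linear forms.} Let $u,v$ be potentials of $P$. Let
$\xi\in\Theta_s\times\R^{16k}$ consist of $\theta$ and the values of $u$ at the anchors,
padded with zeros. Sum the identity $u_i+v_j=\log P_{ij}-\theta^\top\varphi_{ij}$ with
alternating signs along a shortest path from the anchors to each vertex. This gives
\[
u_i=\widetilde u_i(\xi)+\alpha_i,\qquad v_j=\widetilde v_j(\xi)+\beta_j ,
\]
where $\widetilde u_i,\widetilde v_j$ are linear forms and $\alpha_i,\beta_j$ collect the
terms $\log P$. Thus $|\alpha_i+\beta_j|\le\tau_0:=(8t+1)\log(2N)$, and
\[
P_{ij}=\exp\bigl(g_{ij}(\xi)+\alpha_i+\beta_j\bigr),\qquad
g_{ij}(\xi)=\theta^\top\varphi_{ij}+\widetilde u_i(\xi)+\widetilde v_j(\xi)\le\tau_0 .
\]
Each $g_{ij}$ is a difference of two of the last $16k$ coordinates, plus a signed sum of at
most $8t+2$ terms $\theta^\top\varphi_{i'j'}$. The collection $\mathcal F$ of all such forms
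does not depend on $\theta$, and $|\mathcal F|\le(16k)^2(2N^2+1)^{8t+2}\le e^{C\log^2N}$.

\textbf{Step 3: the forms determine the matrix.} Put $\eta=N^{-3}/9$ and
$\tau=\tau_0+\log(9N^4)+1$. The \emph{record} of $\theta$ is the list of signs of
$g(\xi)-z$, for $g\in\mathcal F$ and $z\in\eta\mathbb Z\cap[-\tau,\tau]$.
Lemma~\ref{lem:sign} bounds the number of records as required.

Let $\theta'$, with vector $\xi'$, have the same record as $\theta$. Using the forms and the
numbers $\alpha_i,\beta_j$ that belong to $\theta$, define
$G_{ij}=\exp(g_{ij}(\xi')+\alpha_i+\beta_j)$. This is a scaling of
$(e^{\theta'^\top\varphi_{ij}})$. For each $(i,j)$, either
$|g_{ij}(\xi)-g_{ij}(\xi')|\le\eta$, or both values are below $-\tau+\eta$. In the first
case $|G_{ij}-P_{ij}|\le2\eta P_{ij}$. In the second, both entries are at most $N^{-4}/9$.
So $\|G-P\|_1\le N^{-2}/3$, and Lemma~\ref{lem:stab} gives
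$\|P^\theta-P^{\theta'}\|_\infty\le N^{-2}$.
\end{proof}

\subsection{The uniform permanent bound (the core result)}\label{sec:corebound}

Fix $\kappa=2C_0+2$. In each version of the estimator, $\Theta$ is a finite union of cells
$\mathsf c$ with
\begin{equation}\label{eq:kraft}
\sum_{\mathsf c}\exp\Bigl(-\tfrac12\inf_{\mathsf c}J\Bigr)\le e^\Gamma,\qquad
\Gamma=\begin{cases}2C_0F_s\log^2N&\text{in (P)},\\ CF_s\log(RN)&\text{in (B)},\\
0&\text{in (S)}.\end{cases}
\end{equation}
For (P), apply Lemma~\ref{lem:count} to the shells $k\le\|P^\theta\|_\Fr^2<k+1$,
$1\le k\le N$. The $k$th shell contributes at most $e^{C_0(F_s+1)\log^2N-k}$. For (B),
record the position of each $\theta^\top\varphi_{ij}$ in the grid $\eta\mathbb Z$ and count
with Lemma~\ref{lem:sign}. Parameters with the same record form a cell, by
Lemma~\ref{lem:stab} with $G_{ij}=P^\theta_{ij}e^{(\theta'-\theta)^\top\varphi_{ij}}$.

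\begin{proposition}[Uniform permanent bound]\label{prop:core}
For a matrix $B$ with entries in $(0,1]$, put
$\Omega(B)=\frac12(\|B\|_1-N)+2048\log^2\!N\,\|B\|_\Fr^2$. Then
\[
\boxed{\;\sum_\sigma\ \sup_{\theta\in\Theta}\
e^{D(P^\theta,B)/8-J(\theta)/2}\prod_i\sqrt{P^\theta_{i\sigma(i)}B_{i\sigma(i)}}
\;\le\;e^{-N+\Omega(B)+\Gamma+2}.\;}
\]
\end{proposition}

\begin{proof}
For a cell $\mathsf c$, let $U$ be the entrywise supremum of $P^\theta$ over $\mathsf c$.
Then $U_{ij}\le1$ and $\|U-P^\theta\|_1\le1$ on $\mathsf c$. Hence $\|U\|_1\le N+1$ and
$D(P^\theta,B)\le2D(U,B)+2$. The cell contributes at most
\[
\exp\Bigl(\tfrac14D(U,B)+\tfrac14-\tfrac12\inf_{\mathsf c}J\Bigr)\per A,
\qquad A_{ij}=\sqrt{U_{ij}B_{ij}} .
\]
We have $\|A\|_1=\frac12(\|U\|_1+\|B\|_1-D(U,B))$. Moreover
\[
16\log N\,U_{ij}B_{ij}\le\tfrac14\bigl(\sqrt{U_{ij}}-\sqrt{B_{ij}}\bigr)^2
+2048\log^2\!N\,B_{ij}^2 .
\]
If $B_{ij}\le1/(128\log N)$, this follows from
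$U_{ij}\le2B_{ij}+2(\sqrt{U_{ij}}-\sqrt{B_{ij}})^2$. Otherwise it follows from
$U_{ij}\le1$. Lemma~\ref{lem:per} now gives
$\log\per A\le\frac32-N+\Omega(B)-\frac14D(U,B)$. Sum over cells using~\eqref{eq:kraft}.
\end{proof}

\subsection{Relation to the downstream theory}

\begin{center}
\begin{tabular}{lll}
\toprule
Result & Uses & How $\Lambda_n$ enters\\
\midrule
T1 (in-sample recovery) & Proposition~\ref{prop:core} & Frobenius norm of the sampled density\\
T2 (transfer) & Lemmas~\ref{lem:marg}, \ref{lem:sign} & Number of slow modes of a random walk\\
T3 (upper bound) & T1, and T2 twice & Through both\\
T4 (lower bound) & Assouad's lemma & Number of unknown marginal masses\\
\bottomrule
\end{tabular}
\end{center}

\section{T1: In-Sample Recovery}

\subsection{Statement}

\begin{theorem}\label{thm:T1}
Let $r$ be a Gibbs density for the marginals of $\pi$, with parameter $\theta^*\in\Theta$.
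Put $\Lambda=\Lambda_n(r)$ and $\mathcal A=\Lambda+n\,\KL(\pi\|\pi_r)$. Then
\[
\E\sum_{i\in I_1,\,j\in I_2}\Bigl(\sqrt{2\widehat P_{ij}}-\sqrt{r(X_i,Y_j)/m}\Bigr)^2
\le C\bigl(\Gamma+\mathcal A\log^4n\bigr).
\]
\end{theorem}

\subsection{Proof}

Assume $\mathcal A<\infty$. We write $\E$, $\E_r$, $\E_0$ for expectations when the $N$
pairs are drawn from $\pi$, $\pi_r$, $a\otimes b$. We use the entropy inequality
$\int g\,d\mu\le\KL(\mu\|\mu')+\log\int e^g\,d\mu'$, valid for $g$ bounded below.

\textbf{A bounded comparison matrix.} For $i,j\le N$ set
\[
T_{ij}=r(X_i,Y_j)/N,\qquad \gamma_i=\max\{1,\max_jT_{ij}\},\qquad B_{ij}=T_{ij}/\gamma_i .
\]
Then $B$ is a scaling of $(e^{\theta^{*\top}\varphi_{ij}})$ and
$B_{ij}\le\min\{1,T_{ij}\}$. The entropy inequality, with $e^z\le1+2z$ on $[0,1]$, gives
$\E\sum_i\min\{1,T_{ii}\}\le N\KL(\pi\|\pi_r)+2\Lambda\le2\mathcal A$. Off-diagonal pairs
have law $a\otimes b$. Therefore
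\begin{equation}\label{eq:moments}
\E\|B\|_1-N\le2\mathcal A,\qquad
\E\|B\|_\Fr^2\le\E\sum_{ij}\min\{1,T_{ij}\}^2\le3\mathcal A .
\end{equation}

\textbf{Averaging over pairings.} Define
\[
V=\sup_{\theta\in\Theta}\Bigl\{\frac12\sum_i\log\frac{P^\theta_{ii}}{B_{ii}}
+\frac18D(P^\theta,B)-\frac12J(\theta)\Bigr\}-\Omega(B).
\]
It is bounded below, by~\eqref{eq:profile} at $\theta^*$. Under $\E_0$ the law of the data
is invariant under permutations of the $Y_j$. Such a permutation permutes the columns of
$B$ and $P^\theta$. It leaves $\gamma_i$, $\per B$, $\Omega(B)$, $J$ and $D(P^\theta,B)$
unchanged. So the average of $e^V\prod_iB_{ii}$ over all permutations is at most
$e^{-N+\Gamma+2}/N!$, by Proposition~\ref{prop:core}. The average of $\prod_iB_{ii}$ is
$\per B/N!$.

The density of $\pi_r^{\otimes N}$ with respect to $(a\otimes b)^{\otimes N}$ is
$N^N\prod_i\gamma_iB_{ii}$. Since $(\prod_i\gamma_i)\per B=\per T$ and
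$\E_0\per T=N!/N^N$, we obtain
\[
\E_r\bigl[e^V\per B\bigr]\le e^{-N+\Gamma+2},\qquad
\E_r\Bigl[\frac1{\per B}\Bigr]=\frac{N^N}{N!}\,\E_0\prod_i\gamma_i\le e^N\,\E_0\prod_i\gamma_i .
\]
Let $\beta(y)=\int r1_{\{r>N\}}\,da\le1$. Under $\E_0$, given the $Y_j$, the variables
$\gamma_i\le1+\sum_jT_{ij}1_{\{T_{ij}>1\}}$ are independent, with means at most
$1+N^{-1}\sum_j\beta(Y_j)$. Hence
\[
\E_0\prod_i\gamma_i\le\E_0e^{\sum_j\beta(Y_j)}\le e^{2N\int\beta\,db}\le e^{2\Lambda}.
\]
Cauchy--Schwarz gives $\E_re^{V/2}\le e^{\Gamma/2+1+\Lambda}$. By the entropy inequality,
$\E V\le\Gamma+2+2\mathcal A$.

\textbf{Comparison with $\theta^*$.} The definition of $\widehat\theta$
and~\eqref{eq:profile} give
\[
\sum_i\log\frac{\widehat P_{ii}}{B_{ii}}-J(\widehat\theta)\ge N-\|B\|_1-J(\theta^*)-1 .
\]
Thus $\frac18D(\widehat P,B)\le V+\Omega(B)+\frac12(\|B\|_1-N+J(\theta^*)+1)$.
By~\eqref{eq:moments},
\[
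\E D(\widehat P,B)\le C\bigl(\Gamma+\mathcal A\log^2n+\E J(\theta^*)\bigr).
\]
Apply this first to version (S) with $\Theta=\{\theta^*\}$. It gives
$\E D(P^{\theta^*},B)\le C\mathcal A\log^2n$, and then
$\E\|P^{\theta^*}\|_\Fr^2\le C\mathcal A\log^2n$ by~\eqref{eq:elem}. So
$\E J(\theta^*)\le C\mathcal A\log^4n$ in version (P). In all versions,
$\E D(\widehat P,B)\le C(\Gamma+\mathcal A\log^4n)$.

\textbf{Removing the row factors.} For $i\in I_1$ let $z_i=\sum_{j\in I_2}2T_{ij}$. Then
\[
\sum_{j\in I_2}\bigl(\sqrt{2B_{ij}}-\sqrt{2T_{ij}}\bigr)^2\le z_i1_{\{\gamma_i>1\}}
\le2\cdot1_{\{\gamma_i>1\}}+2(\sqrt{z_i}-1)^2 .
\]
The sum over $i$ has expectation at most $C\mathcal A$, by~\eqref{eq:moments} and
Lemma~\ref{lem:marg}. Since $2T_{ij}=r(X_i,Y_j)/m$, the theorem follows. \qed

\section{T2: Transfer to New Points}

\subsection{Statement}

Let $r$ be a Gibbs density for $a,b$, with parameter $\theta^*$ and potentials $u,v$, and
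let $\Lambda=\Lambda_n(r)$. In this section $X_1,\dots,X_m\sim a$ and $Y_1,\dots,Y_m\sim b$
are all independent. For $\theta\in\Theta_s$ and $w\in\R^m$ define
\[
p(y)=\bigl(r(X_i,y)\bigr)_{i\le m}^\circ,\qquad
q(y)=\bigl(e^{\theta^\top\varphi(X_i,y)+w_i}\bigr)_{i\le m}^\circ,\qquad
f_{\theta,w}(y)=D(q(y),p(y))\in[0,2].
\]

\begin{theorem}\label{thm:T2}
\[
\E\sup_{\theta\in\Theta_s,\;w\in\R^m}\Bigl\{m\int f_{\theta,w}\,db
-C\log^3n\sum_{j\le m}f_{\theta,w}(Y_j)\Bigr\}\le C(F_s+\Lambda)\log^2n .
\]
The same holds with the roles of $\mathcal X$ and $\mathcal Y$ exchanged.
\end{theorem}

The class has $m$ free potentials and there are only $m$ observations. The proof shows that
any member with small empirical error is close to one described by few parameters.

\subsection{Proof}

\textbf{Step 1: loads.} Put $k=m/2$ and $\Pi_{ij}=p_i(Y_j)$ for $j\le k$. Define
\[
\rho_i=\sum_{j\le k}p_i(Y_j),\qquad\rho_i'=\sum_{j>k}p_i(Y_j),\qquad\rho_i''=k\int p_i\,db,
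\]
\[
\mathcal E=1+\|\Pi\|_\Fr^2+\sum_i\Bigl[(\sqrt{2\rho_i}-1)^2+(\rho'_i-1)_++(\rho''_i-1)_+\Bigr].
\]
We claim $\E\,\mathcal E\le C\Lambda$. Let $T_{ij}=r(X_i,Y_j)/m$ for $j\le k$.
Lemma~\ref{lem:marg} gives $\E D(\Pi,T)\le4\Lambda$. Truncating $T$ at $1$ does not increase
this distance, so~\eqref{eq:elem} bounds $\E\|\Pi\|_\Fr^2$. Next,
$(\sqrt{\rho_i}-\|T_{i\cdot}\|_1^{1/2})^2\le D(\Pi_{i\cdot},T_{i\cdot})$, and
Lemma~\ref{lem:marg} applies to $2\|T_{i\cdot}\|_1$. This bounds the first term in the sum.
For the other two, note that $(\rho-1)_+\le(\sqrt{2\rho}-1)^2$, that $\rho'$ has the law of
$\rho$, and that $\rho''=\E[\rho\mid X]$.

\textbf{Step 2: random paths with few endpoints.} Consider the walk that moves from row $i$
to column $j$ with probability $\Pi_{ij}/\rho_i$, and from column $j$ to row $i'$ with
probability $\Pi_{i'j}$. Its kernel on rows is
$W=\operatorname{diag}(\rho)^{-1}\Pi\Pi^\top$. It is self-adjoint on $L^2(\rho)$, with
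spectrum in $[0,1]$.

Call row $i$ \emph{light} if $\rho_i<1/8$. There are at most $4\mathcal E$ light rows, and
not all rows are light. A light row has $W_{ii}\le\rho_i$, so
$\operatorname{tr}W\le9\mathcal E$. The number $\nu$ of eigenvalues above $1/2$ therefore
satisfies $1\le\nu\le18\mathcal E$.

Let $t=\lceil5\log_2m\rceil$. Write $W^t=W_++W_-$, where $W_+$ is the part of rank $\nu$
belonging to these eigenvalues. If $i$ is not light and $\|g\|_\infty\le1$, then
\[
|(W_-g)(i)|\le\rho_i^{-1/2}\,2^{-t}\|g\|_{L^2(\rho)}\le2^{-t}\sqrt{8k}\le m^{-4}.
\]
So row $i$ of $W_-$ has $\ell_1$ norm at most $m^{-4}$. Among the non-light rows of $W_+$,
choose a basis of their span with maximal volume (a barycentric spanner~\cite{ak}). By
Cramer's rule, every non-light row of $W_+$ is a combination of this basis with coefficients
in $[-1,1]$. Let $\mu$ be the average of the corresponding rows of $W^t$. For non-light $i$
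it follows that
\[
\sum_l\min\{W^t_{il},\nu\mu_l\}\ge1-(\nu+1)m^{-4}\ge\tfrac12 .
\]

Draw a common list of $S=\lceil2\nu\log m\rceil$ independent rows from $\mu$. Each non-light
row $i$ scans the list, accepting an entry $l$ with probability
$\min\{1,W^t_{il}/(\nu\mu_l)\}$. At its first acceptance it stops and draws a $2t$-step walk
from $i$, conditioned to end at $l$. Each trial succeeds with probability at least
$1/(2\nu)$, so the scan fails with probability at most $1/m$. The law of the resulting path
is at most twice the law of the unconditioned walk from $i$.

Call a row \emph{lost} if it is light or its scan fails. Write $\E_*$ for expectation over
this auxiliary randomness, whose law depends only on the $X_i$ and on $Y_1,\dots,Y_k$. The
expected number of lost rows is at most $5\mathcal E$.

\textbf{Step 3: compression.} Fix $(\theta,w)$ and write $f=f_{\theta,w}$. For $j\le k$,
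\[
e_{ij}:=\log\frac{q_i(Y_j)}{\Pi_{ij}}=(\theta-\theta^*)^\top\varphi(X_i,Y_j)+w_i-u(X_i)-z_j
\]
for some numbers $z_j$. By~\eqref{eq:elem},
$\sum_{ij}\Pi_{ij}\min\{1,e_{ij}^2\}\le7\sum_{j\le k}f(Y_j)$. For a row that is not lost,
with path $i=i_0,j_1,i_1,\dots,j_t,i_t$, put
$\delta_i=\sum_{l=1}^t(e_{i_lj_l}-e_{i_{l-1}j_l})$. The sum telescopes, and
\begin{equation}\label{eq:tele}
w_i+\delta_i=w_{i_t}+A_i(\theta),
\end{equation}
where $A_i$ is an affine function determined by the path. Let
$H=\sum_{i\text{ not lost}}\min\{1,\delta_i^2\}$. Each term is at most $2t$ times the sum of
$\min\{1,e^2\}$ over the $2t$ edges of its path. When the walk starts from the measure
$\rho$, each of its edges has distribution $\Pi$. Non-light rows have $8\rho_i\ge1$, so
\begin{equation}\label{eq:H}
\E_*H\le8\cdot2\cdot(2t)^2\cdot7\sum_{j\le k}f(Y_j).
\end{equation}

Let $O$ consist of the lost rows and the rows with $|\delta_i|>1$. Put $\widetilde w_i=w_i$
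on $O$ and $\widetilde w_i=w_i+\delta_i$ elsewhere. Then
\[
\|\widetilde w-w\|_\infty\le1,\qquad\|\widetilde w-w\|_2^2\le H,\qquad
|O|\le H+\#\{\text{lost rows}\}.
\]
For any set $O$ containing the lost rows, let $\mathcal V_O$ be the set of
$(\theta,w')\in\Theta_s\times\R^m$ such that $w'_i=\zeta_{i_t}+A_i(\theta)$ for all
$i\notin O$, for some numbers $\zeta_l$ indexed by the rows in the list.
By~\eqref{eq:tele}, $(\theta,\widetilde w)\in\mathcal V_O$. Each $\mathcal V_O$ is an affine
image of $\Theta_s\times\R^{S+|O|}$, and it does not depend on $Y_{k+1},\dots,Y_m$.

\textbf{Step 4: a uniform bound on the compressed classes.} Condition on everything except
$Y_{k+1},\dots,Y_m$, and define
\[
\Xi_O=\sup_{(\theta,w')\in\mathcal V_O}
\Bigl\{k\int f_{\theta,w'}\,db-3\sum_{j>k}f_{\theta,w'}(Y_j)\Bigr\}.
\]
By Jensen's inequality, $\E e^{\Xi_O/4}$ can only increase if $k\int f_{\theta,w'}\,db$ is
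replaced by $\sum_{j>k}f_{\theta,w'}(Y_j')$, with independent copies $Y_j'$. Condition on
the unordered pairs $\{Y_j,Y'_j\}$.

At each of these $m$ points, record the signs of $\log(q_i/q_{i'})-z$ for all $i,i'$ and all
$z\in m^{-3}\mathbb Z$ with $|z|\le3\log m+1$. These functions are affine in $(\theta,w')$.
By Lemma~\ref{lem:sign} there are at most $m^{C(F_s+S+|O|)}$ records. Two parameters with
the same record share a maximizing index $i'$ at each point, and their ratios $q_i/q_{i'}$
differ by at most $m^{-3}$. Their vectors $q$ then differ by at most $2m^{-2}$ in $\ell_1$,
and their losses by at most $3/m$. So we may keep one parameter per record, which changes
the supremum by at most $6$.

For a fixed parameter, let $x,x'\in[0,2]$ be its losses on one pair. That pair contributes
$-(x+x')\pm2(x-x')$ with a uniform sign, independently of the other pairs. We have
\[
\E\exp\Bigl(\frac{-(x+x')\pm2(x-x')}4\Bigr)
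\le\exp\Bigl(-\frac{x+x'}4+\frac{(x-x')^2}8\Bigr)\le1 .
\]
Hence $\E e^{\Xi_O/4}\le m^{C(F_s+S+|O|)}$. Since $\sum_Om^{-|O|}\le e$, a large enough
universal $C_1$ makes
\[
\Xi=\max_O\bigl\{\Xi_O-C_1(F_s+S+|O|)\log m\bigr\}
\]
satisfy $\E e^{\Xi/4}\le e$. In particular $\E\,\Xi\le4$.

\textbf{Step 5: undoing the compression.} Let $g=\widetilde w-w$, and let
$\widetilde q,\widetilde f$ belong to $(\theta,\widetilde w)$. Then
$\widetilde q=(qe^g)^\circ$ and $|e^{g_i/2}-1|\le|g_i|\le1$. By~\eqref{eq:norm}, with
entrywise products,
\[
\|\sqrt{\widetilde q}-\sqrt q\|_2\le2\|g\sqrt q\|_2\le2\|g\sqrt p\|_2+2\sqrt f .
\]
Thus $\widetilde f\le18f+8\sum_ip_ig_i^2$, and the same holds with $f$ and $\widetilde f$
exchanged. Both $\sum_i\rho_i'g_i^2$ and $\sum_i\rho_i''g_i^2$ are at most $H+\mathcal E$.
Pass from $f$ to $\widetilde f$, apply Step~4, and pass back. The result is
\[
k\int f\,db\le C\sum_{j>k}f(Y_j)+18\,\Xi+C(F_s+S+|O|+H+\mathcal E)\log m .
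\]
Apply $\E_*$ and use~\eqref{eq:H}:
\[
k\int f\,db\le C\log^3m\sum_{j\le m}f(Y_j)+18\,\E_*\Xi+C(F_s+\mathcal E)\log^2m .
\]
The last two terms do not depend on $(\theta,w)$, and their expectation is at most
$C(F_s+\Lambda)\log^2m$. \qed

\section{T3: The Upper Bound}

\subsection{Statement}

\begin{theorem}[Oracle inequality]\label{thm:T3}
For all measurable spaces and features, and every law $\pi\ll a\otimes b$ with marginals
$a,b$, version~(P) of the estimator~\eqref{eq:rhat} satisfies
\[
\boxed{\;\E\,h^2(\widehat r,r_\pi)\le C\log^{10}n\;
\inf_r\Bigl\{\KL(\pi\|\pi_r)+\frac{F_s+\Lambda_n(r)}n\Bigr\}.\;}
\]
The infimum is over Gibbs densities for $a,b$ with parameter in $\Theta$. Version~(B)
satisfies the same bound with $F_s\log(2R)$ in place of $F_s$.
\end{theorem}

Taking $s=F$ and $r=r_\pi$ gives~\eqref{eq:main}. Under misspecification the theorem needs
neither existence nor uniqueness of a best approximating plan.

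\subsection{Proof}

Fix $r$ and put $\mathcal B=\Gamma+F_s+\mathcal A\log^4n$, with $\mathcal A$ as in T1.

\textbf{New targets.} The variables $(X_i)_{i\in I_1}$ and $(Y_j)_{j\in I_2}$ are
independent. Apply T2 to them, and evaluate the supremum at
$(\widehat\theta,(\widehat u_i)_{i\in I_1})$. At this parameter
$q_i(y)=e^{\widehat u_i}\widehat k(X_i,y)$. For $j\in I_2$, the vector $q(Y_j)$ is the
normalization of $(2\widehat P_{ij})_{i\in I_1}$. So T1 and~\eqref{eq:block} give
$\E\sum_{j\in I_2}f(Y_j)\le C\mathcal B$, and T2 gives
$m\,\E\int f\,db\le C\mathcal B\log^3n$. The targets in $I_3$ are independent of the fit.
Using~\eqref{eq:block} again,
\begin{equation}\label{eq:mid}
\E\sum_{i\in I_1,\,j\in I_3}
\Bigl(\sqrt{e^{\widehat u_i}\widehat k(X_i,Y_j)}-\sqrt{r(X_i,Y_j)/m}\Bigr)^2
\le C\mathcal B\log^3n .
\end{equation}

\textbf{New sources.} Define
\[
q'(x)=\bigl(\widehat k(x,Y_j)\bigr)^\circ_{j\in I_3},\qquad
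p'(x)=\bigl(r(x,Y_j)\bigr)^\circ_{j\in I_3},\qquad f'(x)=D(q'(x),p'(x)).
\]
Normalize the rows in~\eqref{eq:mid}. The factors $e^{\widehat u_i}$ cancel,
and~\eqref{eq:block} gives $\E\sum_{i\in I_1}f'(X_i)\le C\mathcal B\log^3n$. Now
$\widehat k(x,Y_j)=\exp(\widehat\theta^\top\varphi(x,Y_j)+w_j)$ for numbers $w_j$ that do
not depend on $x$. So the exchanged form of T2 applies to $(Y_j)_{j\in I_3}$ and
$(X_i)_{i\in I_1}$. It gives $m\,\E\int f'\,da\le C\mathcal B\log^6n$.

\textbf{The risk.} The function $\widehat r$ does not use $Y_{3m}$, and
$\widehat r(x,Y_{3m})=m\,q'_{3m}(x)$. The targets in $I_3$ are exchangeable given the fit.
Therefore, by Lemma~\ref{lem:marg},
\[
\E\,h^2(\widehat r,r)
=\E\int\sum_{j\in I_3}\Bigl(\sqrt{q'_j(x)}-\sqrt{r(x,Y_j)/m}\Bigr)^2a(dx)
\le2\,\E\int f'\,da+\frac{8\Lambda_n(r)}m .
\]
The right side is at most $C\mathcal B\log^6n/n$. Finally
$h^2(r,r_\pi)\le\KL(\pi\|\pi_r)$. Insert the value of $\Gamma$ from~\eqref{eq:kraft}. \qed

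\section{T4: The Minimax Lower Bound}

\subsection{Statement}

\begin{theorem}\label{thm:T4}
For all $F\ge1$, $M\ge2$ and $n\ge12$ there are finite state spaces and $F$ features such
that every estimator satisfies
\[
\sup\,\E\,h^2(\widehat r,r)\ge c\min\Bigl\{1,\frac{F+M}n\Bigr\}.
\]
The supremum is over marginals and Gibbs densities with $\Lambda_n(r)\le M$ and $r\ge1/4$,
the data being drawn from $\pi_r$.
\end{theorem}

Together with T3, this determines the minimax rate up to logarithms. The hard instances have
$r\ge1/4$. So assuming a lower bound on the density would not improve the rate, beyond
logarithms.

\subsection{Proof}

We use Assouad's lemma~\cite{tsy} in the following form. Suppose that laws $\pi_\omega$,
$\omega\in\{\pm1\}^k$, satisfy $D(\pi_\omega,\pi_{\omega'})\le1/(4n)$ whenever $\omega$ and
$\omega'$ differ in one coordinate. Then any estimate of $\omega$ from $n$ samples has, for
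some $\omega$, at least $k/4$ wrong coordinates in expectation.

We give two families with a parameter $0<\tau\le1/2$. In each, neighbors satisfy
$D(\pi_\omega,\pi_{\omega'})\le C\tau^2/k$. Also, each coordinate $j$ has its own pair of
states at which $\sqrt{r_\omega}$ takes one of two values, according to $\omega_j$. We
decode $\omega_j$ by rounding $\sqrt{\widehat r}$ there, and every wrong coordinate
contributes at least $c\tau^2/k$ to the loss. Taking $\tau^2=c\min\{1,k/n\}$ then gives a
risk of at least $c\min\{1,k/n\}$.

\textbf{Unknown cost, known marginals.} Let $k=F$,
$\mathcal X=\{1,\dots,F\}\times\{\pm1\}$ and $\mathcal Y=\{\pm1\}$, with uniform marginals.
Put
\[
\varphi_l((j,\alpha),\beta)=\alpha\beta1_{\{j=l\}},\qquad
r_\omega((j,\alpha),\beta)=1+\tau\omega_j\alpha\beta .
\]
This is a Gibbs density with $\tanh\theta_j=\tau\omega_j$, and $1/2\le r_\omega\le3/2$.
Neighbors differ on four pairs, each of $(a\otimes b)$-mass $1/(4F)$. On each of them the
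two values of $\sqrt{r_\omega}$ differ by an amount between $\tau$ and $2\tau$.

\textbf{Known cost, unknown marginals.} Let $M\ge3$, $k=\lfloor(M-1)/2\rfloor$ and $K=2k$.
Take $\mathcal X=\mathcal Y=\{1,\dots,k\}\times\{\pm1\}$. Use the feature
$\log(1+K1_{\{x=y\}})$, with the remaining features zero. With
$g(j,\alpha)=1+\tau\omega_j\alpha$, define
\[
\pi_\omega(x,y)=\frac{g(x)g(y)(1+K1_{\{x=y\}})}{K^2(2+\tau^2)} .
\]
Since $\sum g=K$ and $\sum g^2=K(1+\tau^2)$, this is a probability law, with
\[
a(x)=b(x)=\frac{g(x)(1+g(x))}{K(2+\tau^2)}\ge\frac1{3K},\qquad
r_\omega(x,y)=\frac{(2+\tau^2)(1+K1_{\{x=y\}})}{(1+g(x))(1+g(y))} .
\]
So $r_\omega$ is Gibbs and $1/4\le r_\omega\le K+1\le M$. Flipping one coordinate multiplies
$\pi_\omega$ by $1+O(\tau)$ on a set of mass $O(1/K)$ and leaves it unchanged elsewhere. At
$x=y=(j,1)$ the two values of $\sqrt{r_\omega}$ differ by at least $\tau\sqrt{K/2}$, and
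this pair has $(a\otimes b)$-mass at least $1/(9K^2)$.

Use the first family if $F\ge M/3$ and the second otherwise. \qed

\section{C5: Consequences}\label{sec:c5}

\subsection{The effective number of states}

\begin{proposition}\label{prop:examples}
Let $r$ be a Gibbs density.
\begin{enumerate}
\item[(a)] If one marginal is supported on $K$ points, then $\Lambda_n(r)\le K$.
\item[(b)] For $0<\alpha\le1$, $\Lambda_n(r)\le n^{1-\alpha}\int r^\alpha\,d\pi_r$.
\item[(c)] Suppose $r=\exp(x^\top Ay/\varepsilon+u(x)+v(y))$, where $A$ has rank $d$ and the
marginals are supported in Euclidean unit balls. Then
$\Lambda_n(r)\le\sqrt e\,\bigl(1+4\sqrt{\|A\|_{\mathrm{op}}/\varepsilon}\bigr)^d$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), use $r(x,y)\le1/a(\{x\})$. For (b), use $\min\{r,n\}\le r^\alpha n^{1-\alpha}$.

For (c) we use Minty's change of variables, as in~\cite{cpt}. By the singular value
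decomposition, $x^\top Ay/\varepsilon=\xi(x)\cdot\zeta(y)$, where $\xi,\zeta\in\R^d$ have
norm at most $\sqrt{\|A\|_{\mathrm{op}}/\varepsilon}$. The range of $\xi+\zeta$ is covered
by $(1+4\sqrt{\|A\|_{\mathrm{op}}/\varepsilon})^d$ unit balls. It suffices to show
$\int_Zr^2\,d(a\otimes b)\le\sqrt e$ for each set $Z=\{|\xi+\zeta-z|\le1\}$.

Take $(x_i,y_i)\in Z$, indexed modulo $k$. Put $\Delta_i=\xi_i-\xi_{i-1}$ and
$e_i=\xi_i+\zeta_i-z$. Then
\[
\log\prod_i\frac{r(x_i,y_i)}{r(x_i,y_{i+1})}=\sum_i\Delta_i\cdot\zeta_i
=\sum_i\Bigl(\Delta_i\cdot e_i-\tfrac12|\Delta_i|^2\Bigr)\le\frac k2 .
\]
Consequently
\[
\Bigl(\int_Zr^2\Bigr)^k\le e^{k/2}\int\prod_ir(x_i,y_i)\,r(x_i,y_{i+1})
\le e^{k/2}\|r\|_{L^\infty}.
\]
In the last step one factor is bounded by its essential supremum, and the remaining path
integrates to $1$. That supremum is finite: the cost is bounded, so $r(x,y)r(x',y')$ is at
most a constant times $r(x,y')r(x',y)$, and we may integrate over $x',y'$. Let $k\to\infty$.
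\end{proof}

\begin{remark}[Paired versus unpaired data]
For the known quadratic cost on $[0,1]^d$, with $d>4$ and $\varepsilon\le c_d/\log n$, the
minimax $h^2$ risk from unpaired samples is $\min\{1,(n\varepsilon^{d/2})^{-1/2}\}$ up to
logarithms~\cite[Theorem~1.3]{low}. By T3 and Proposition~\ref{prop:examples}(c), paired
samples give $\widetilde O_d((n\varepsilon^{d/2})^{-1})$ for the same marginals. This holds
even if the cost is an unknown bilinear form of bounded norm, and the convex estimator (B)
attains it.
\end{remark}

\begin{remark}[Several marginal pairs]
Consider the setting of~\cite{dong}, with $L$ positive marginal pairs on $K$ states, and
draw the population of each observation at random. Make the population label part of the
state, and add the feature $1_{\{l=l'\}}$. As the coefficient of this feature tends to
infinity, the entropic plan with the pooled marginals converges to the true block-diagonal
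law. So the KL term in T3 tends to zero, while $\Lambda_n\le LK$. The risk is
$\widetilde O((F+LK)/n)$, uniformly in $\theta$, $\varepsilon$ and $\pi_{\min}$.
\end{remark}

\subsection{Recovery of the cost modulo the gauge}

For $\eta\in\R^F$ define
\[
\mathcal I(\eta)=\inf_{u,v}\int\min\bigl\{1,(\eta^\top\varphi(x,y)+u(x)+v(y))^2\bigr\}\,d\pi .
\]
On a finite space, and without the truncation at $1$, this is the quadratic form of the
Sinkhorn linearization of~\cite{dong} at $\varepsilon=1$.

\begin{corollary}
If $\pi=\pi_r$ has parameter $\theta^*\in\Theta_s$, then version~(P) satisfies
\[
\E\,\mathcal I(\widehat\theta-\theta^*)\le C\log^{10}n\;\frac{F_s+\Lambda_n(r)}n .
\]
\end{corollary}

\begin{proof}
By~\eqref{eq:rhat}, $r'=\widehat r/(1-\widehat r/m)$ has the form
$\exp(\widehat\theta^\top\varphi+u'(x)+v'(y))$. Where $|\log(\widehat r/r)|\le1$ and
$r\le m/6$, we have $|\log(r'/\widehat r)|\le2er/m$. Hence, everywhere,
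\[
\min\{1,\log^2(r'/r)\}\le C\min\{1,\log^2(\widehat r/r)\}+C\min\{1,r/m\}.
\]
Integrating against $\pi$ and using~\eqref{eq:elem} gives
$\mathcal I(\widehat\theta-\theta^*)\le Ch^2(\widehat r,r)+C\Lambda_n(r)/m$. Apply T3.
\end{proof}

\section{Conclusion}

Up to logarithms, learning an entropic transport model from matched pairs is as hard as
estimating $F+\Lambda_n$ parameters. The cost accounts for $F$ of them, and the unknown
marginals account for $\Lambda_n$. This holds on arbitrary state spaces, at every positive
regularization level, and on an unbounded parameter domain. Curvature bounds such as those
of~\cite{dong,ppt} are still needed to turn the error $\mathcal I$ into a Euclidean error
for $\theta$, but they are not needed to learn the transition operator.

\begin{thebibliography}{99}\small
\bibitem{ar} N. Anari and A. Rezaei, A tight analysis of Bethe approximation for permanent,
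arXiv:1811.02933.
\bibitem{app} F. Andrade, G. Peyr\'e and C. Poon, Sparsistency for inverse optimal
transport, ICLR, 2024.
\bibitem{app2} F. Andrade, G. Peyr\'e and C. Poon, Learning from samples: inverse problems
over measures, arXiv:2505.07124.
\bibitem{ak} B. Awerbuch and R. Kleinberg, Online linear optimization and adaptive routing,
J. Comput. System Sci. 74 (2008).
\bibitem{bbs} Y. Baraud, L. Birg\'e and M. Sart, A new method for estimation and model
selection: $\rho$-estimation, Invent. Math. 207 (2017).
\bibitem{bc} A. Barron and T. Cover, Minimum complexity density estimation, IEEE Trans.
Inform. Theory 37 (1991).
\bibitem{blsy} A. Barvinok, Z. Luria, A. Samorodnitsky and A. Yong, An approximation
algorithm for counting contingency tables, arXiv:0803.3948.
\bibitem{cpt} G. Carlier, P. Pegon and L. Tamanini, Convergence rate of general entropic
optimal transport costs, Calc. Var. Partial Differential Equations 62 (2023).
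\bibitem{dong} H. Dong, J. Li, Y. Gong, R. Li and Y. Liu, Sinkhorn linearization and the
spectral proxy: unifying the statistical and algorithmic theory of feature-parameterized
inverse optimal transport via a single spectral sandwich, arXiv:2608.13201.
\bibitem{dg} A. Dupuy and A. Galichon, Personality traits and the marriage market,
J. Polit. Econ. 122 (2014).
\bibitem{gs} A. Galichon and B. Salani\'e, Cupid's invisible hand: social surplus and
identification in matching models, Rev. Econ. Stud. 89 (2022).
\bibitem{gns} A. Gonz\'alez-Sanz, M. Nutz and A. Stromme, Finite-sample bounds for
regularized optimal transport, arXiv:2606.25947.
\bibitem{hlp} Z. Harchaoui, L. Liu and S. Pal, Asymptotics of discrete Schr\"odinger bridges
via chaos decomposition, Bernoulli 30 (2024).
\bibitem{low} P. K. Leung, R. Okada and S. L.-H. Wong, Minimax estimation in entropic
optimal transport, arXiv:2612.36049.
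\bibitem{mcc} P. McCullagh, An asymptotic approximation for the permanent of a doubly
stochastic matrix, arXiv:1205.5723.
\bibitem{ppt} G. Peyr\'e, C. Poon and O. Tron, Second-order geometry of optimal transport:
cost identifiability and stability, arXiv:2604.22670.
\bibitem{rad} J. Radhakrishnan, An entropy proof of Bregman's theorem, J. Combin. Theory
Ser. A 77 (1997).
\bibitem{rs} P. Rigollet and A. Stromme, On the sample complexity of entropic optimal
transport, Ann. Statist. 53 (2025).
\bibitem{sy} T. Sei and K. Yano, Minimum information dependence modeling, Bernoulli 30
(2024).
\bibitem{str} A. Stromme, Minimum intrinsic dimension scaling for entropic optimal
transport, arXiv:2306.03398.
\bibitem{sw} A. Stuart and M.-T. Wolfram, Inverse optimal transport, SIAM J. Appl. Math. 80
(2020).
\bibitem{tsy} A. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.
\end{thebibliography}

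\end{document}
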